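# A Short Proof for Thresholding Bandits with Duels and Pulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Thresholding Bandit Problem with Dueling Choices, a learner combines pulls and pairwise duels to decide which arms lie above a threshold. Xu, Chen, Singh and Dubrawski (2020) bound both costs for their Rank-Search (RS) algorithm. We give a short proof of these bounds, based on one interval that brackets the class boundary. RS must be amended to keep this interval between rounds: we show that the original version can use superpolynomially many duels where the theorem promises $O(K\log K)$. For the amended version we obtain the stated bounds, including the constants 32 and 16, with a normalization made explicit for the pull bound.

## 1 Introduction

The Thresholding Bandit Problem (TBP, Locatelli et al., 2016) asks which of $K$ arms have mean reward at least $\tau$. With pulls alone, every arm must be sampled. Xu et al. (2020) introduced TBP with Dueling Choices (TBP-DC), in which the learner may also compare two arms. Their algorithm RS ranks the arms by duels and then searches the ranking by pulls. Their main result, Theorem 1, bounds the numbers of duels and pulls, and asserts that only logarithmically many arms are ever pulled.

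Their proof, the only one we know, first analyzes binary search on a misordered list. For each arm it then selects an optimal witness arm, locates the witness in the list, and derives a contradiction. This last step has a gap, because RS may already have deleted the witness.

**Our contributions.** First, in Section 3, we run the search on scores instead of list positions. Its state is an interval $[\ell,u]$, and it stops when no confidence interval fits inside. The stopping condition says that no score lies deep inside $[\ell,u]$, which gives the elimination bound for both classes at once. No lemma on misordered lists, choice of witness, or contradiction argument is needed. Section 4 shows that the same proof can remove the factor $\log K$ from the number of pulled arms. Section 5 shows that the theorem is false for the original RS, so an amendment is unavoidable. The main proof is Appendix A.1 and does not depend on these two sections.

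**Related Works.** The model, the complexity measures, and the alternation of ranking and search are due to Xu et al. (2020). Narayan and Singh (2022) study a variant of RS under an extra assumption linking scores to rewards. Comparisons were used to save labels in classification by Kane et al. (2017) and Xu et al. (2017). Elimination by confidence intervals is standard (Even-Dar et al., 2006), as is estimating Borda scores against random opponents (Jamieson et al., 2015; Heckel et al., 2019). Our one-arm test takes a union of linear boundaries, following Darling and Robbins (1967) and Howard et al. (2021).

## 2 Problem Setup

There are $K\ge3$ arms with means $\mu_i\neq\tau$. The arms in $S_\tau=\{i:\mu_i\ge\tau\}$ are *positive* and the rest are *negative*. Both classes are nonempty. Logarithms are natural unless marked otherwise.

**Modes of interactions.** Every query returns an independent observation.

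- **Pulls.** Arm $i$ returns a reward $Y$ with $\mathbb E e^{\lambda(Y-\mu_i)}\le e^{R^2\lambda^2/2}$ for all real $\lambda$, where $R>0$ is known.
- **Duels.** Arm $i$ beats arm $j$ with probability $M_{ij}$. Its Borda score is $p_i=\frac1{K-1}\sum_{j\ne i}M_{ij}$. Every positive arm is assumed to have a higher score than every negative arm.

**The fixed-confidence setting.** Given $\delta\in(0,1)$, the learner must output $S_\tau$ with probability at least $1-\delta$.

### 2.1 Problem Complexity

**Pull complexity.** Let $\Delta^l_i=|\mu_i-\tau|$, and let $H_l(m)$ be the sum of the $m$ largest values of $(\Delta^l_i)^{-2}$.

**Duel complexity.** Let $i_l$ be a negative arm of highest score and $i_u$ a positive arm of lowest score. Call all other arms *ordinary*. Define

$$
\bar\Delta^c_i=\begin{cases}\max_{j\in S_\tau}\min\{p_j-p_{i_l},\;p_i-p_j\},& i\in S_\tau,\\ \max_{j\notin S_\tau}\min\{p_j-p_i,\;p_{i_u}-p_j\},& i\notin S_\tau,\end{cases}\tag{1}
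$$

and $H_{c,2}=\sum_{i\text{ ordinary}}(\bar\Delta^c_i)^{-2}$. The two entries of each minimum sum to at most 1, so $\bar\Delta^c_i\le1/2$.

## 3 The Amended Rank-Search Algorithm

### 3.1 Algorithm Description

The original RS deletes an arm as soon as pulls reveal its label, and it starts each search afresh. Algorithm 1 remembers the bracket $[\ell,u]$ and deletes an arm only when its confidence interval misses the bracket. This is the essential change. We also choose the sample sizes and confidence radii to obtain the stated constants, and we finish by pulls when few arms remain.

Put $\gamma_t=e^{-t/4}/8$ and $n_t=\lceil\gamma_t^{-2}\log(Kt/\delta)\rceil$.

> **Algorithm 1: Amended Rank-Search**
>
> Set $S=[K]$, $\ell=0$, $u=1$. For $t=1,2,\dots$, as long as $|S|>t+10$:
>
> 1. **Rank.** Duel each $i\in S$ against uniform opponents from $[K]\setminus\{i\}$ until it has $n_t$ such duels in total. Let $\hat p_i$ be its win rate in them, and let $I_i=[\hat p_i-\gamma_t,\hat p_i+\gamma_t]$.
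> 2. **Search.** While $C=\{i\in S:I_i\subset(\ell,u)\}$ is nonempty, take an arm $i\in C$ of median win rate and obtain its label from Algorithm 2. If it is positive, set $u=\max I_i$. Otherwise set $\ell=\min I_i$.
> 3. **Discard.** Remove from $S$ each arm whose interval misses $[\ell,u]$. Label it positive if the interval lies above $u$, and negative otherwise.
>
> Label the arms left in $S$ by Algorithm 2, and output the arms labeled positive.

Answers are stored, so Algorithm 2 is called at most once per arm. Put $\delta_0=\min\{\delta,0.05\}$.

> **Algorithm 2: Figure-Out-Label ($k$-th call)**
>
> With $g$ ranging over $\{\frac12,\frac14,\frac18,\dots\}$, let
> $$L_g=\frac{12}7\log\frac{k\log(1/g)}{\delta_0},\qquad r(m)=\min_g\Big\{\frac g6+\frac{3R^2L_g}{gm}\Big\}.$$
> Pull the arm until the average $\hat\mu_m$ of its $m$ rewards satisfies $|\hat\mu_m-\tau|\ge r(m)$. Answer positive if and only if $\hat\mu_m>\tau$.

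### 3.2 Theoretical Analysis

**Theorem 1.** *Let $\gamma^*=\min_{i\text{ ordinary}}\bar\Delta^c_i$ and $\Delta^*=\min_i\Delta^l_i$. With probability at least $1-\delta$, Algorithm 1 outputs $S_\tau$, makes $n_l=O(\log K\log(1/\gamma^*))$ calls to Figure-Out-Label, and satisfies*

$$n_{\rm duel}\le32H_{c,2}\log\frac{4K\log(1/\gamma^*)}\delta.\tag{2}$$

*On the same event, if $\delta\le0.05$ and $\Delta^l_i\le\min\{R,1/2\}$ for all $i$, then*

$$n_{\rm pull}\le16R^2H_l(n_l)\log\frac{n_l\log(1/\Delta^*)}\delta.\tag{3}$$

*For arbitrary parameters, (3) holds after adding $n_l$ to its right side, capping each $\Delta_i^l$ at $1/2$, and replacing $\delta$ by $\delta_0$.*

**Remark.** Inequalities (2) and (3) are exactly those stated by Xu et al. (2020). The conditions before (3) cover the setting of their examples: Bernoulli rewards, $\tau=R=1/2$ and $\delta=0.05$.

Some condition on the gaps is needed for any algorithm. The right side of (3) is undefined when $\Delta^*\ge1$. For deterministic rewards it also tends to zero with $R$, although at least one pull is necessary. We do not claim that the cap on $\delta$ is necessary. It costs at most a factor 20 inside the logarithm.

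## 4 Implications of the Proof

If the search keeps a margin from the ends of the bracket, each round needs only a constant number of labels.

**Proposition 2.** *In step 2, use $C=\{i\in S:\ell+2\gamma_t<\hat p_i<u-2\gamma_t\}$. Then Theorem 1 holds with 50 in place of 32 in (2), and with $n_l\le32\log(1/\gamma^*)+11$.*

**Example.** Example 1 of Xu et al. (2020) has $\gamma^*\ge1/24$ and $\Delta^*=1/6$. For fixed $\delta$, Proposition 2 gives $O(K\log K)$ duels and $O(1)$ pulls, compared with their $O(\log^2K)$ pulls.

## 5 A Lower Bound for the Original Algorithm

The original RS has parameters $\gamma_0$ and $\kappa>1$; its description takes $\gamma_0=1/4$. Round $t=0,1,\dots$ uses $\gamma_t=\gamma_0\kappa^{-t}$ and proceeds as follows.

1. Each arm of $S$ duels random opponents until its count exceeds $\gamma_t^{-2}\log(8|S|(t+1)^2/\delta)$.
2. The arms are sorted by win rate. Binary search, with labels obtained by pulls, finds a cut with a probed negative arm just below it and a probed positive arm just above it. One of these is absent if the cut is at an end.
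3. All probed arms are deleted. So are the arms whose win rate is more than $2\gamma_t$ above that of the cut's positive arm, or more than $2\gamma_t$ below that of its negative arm.

**Proposition 3.** *Fix $\delta\in(0,1)$, $\gamma_0\in(0,1/4]$ and $\kappa>1$. There are $K$-arm instances with $\gamma^*\ge\gamma_0$ and all $\Delta^l_i=R=1/2$ on which, with probability tending to 1 as $K\to\infty$, the original RS has $n_l>K/2$ and $n_{\rm duel}\ge e^{\Omega(K/\log K)}$.*

On these instances the bounds of Theorem 1 are $n_l=O(\log K)$ and $n_{\rm duel}=O(K\log K)$. Enlarging the constants therefore cannot rescue the theorem for the original algorithm.

## 6 Conclusion

Once Rank-Search keeps its bracket, its guarantees follow from the stopping condition of the search and routine concentration. We have not addressed the difference between $H_{c,2}$ and the smaller complexity measure in the lower bound of Xu et al. (2020).

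## A Proofs

We use two classical inequalities.

- **Hoeffding (1963).** The average of $n$ independent Bernoulli$(p)$ variables differs from $p$ by more than $\gamma$ with probability at most $2e^{-2n\gamma^2}$.
- **Ville (1939).** A nonnegative supermartingale starting at 1 ever reaches $e^L$ with probability at most $e^{-L}$.

### A.1 Proof of Theorem 1

The core of the proof is deterministic.

**Lemma 4.** *Suppose that always $p_i\in I_i$ and that Algorithm 2 never errs. Then all labels are correct, and every arm that survives round $t$ has $\bar\Delta^c_i\le4\gamma_t$.*

*Proof.* The bracket only shrinks. Each new $u$ is at least the score of a positive arm, and each new $\ell$ is at most the score of a negative arm. Hence $\ell\le p_{i_l}<p_{i_u}\le u$ throughout, and discarded arms are labeled correctly.

At the end of round $t$, every arm $j$ satisfies

$$p_j\le\ell+2\gamma_t\quad\text{or}\quad p_j\ge u-2\gamma_t.\tag{4}$$

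Indeed, a discarded arm has its score outside $[\ell,u]$, and an arm of $S$ violating (4) would still belong to $C$.

A surviving arm $i$ has $\ell-2\gamma_t\le p_i\le u+2\gamma_t$. So in both lines of (1), the first alternative of (4) bounds the first entry of the minimum by $4\gamma_t$, and the second alternative bounds the second entry by $4\gamma_t$. ∎

Next comes the standard one-arm estimate. Write $d_i=\min\{\Delta^l_i,1/2\}$.

**Lemma 5.** *With probability at least $1-0.93\delta_0$, every call to Algorithm 2 is correct, and for each $k$ the $k$-th call, made on arm $i$, uses at most $\lceil15.5R^2d_i^{-2}\log(k\log(1/d_i)/\delta_0)\rceil$ pulls.*

*Proof.* Condition on the history before the $k$-th call, and assume by symmetry that $\mu_i>\tau$. For each $g$, apply Ville's inequality to $\exp(\lambda m(\mu_i-\hat\mu_m)-\lambda^2R^2m/2)$ with $\lambda=g/(3R^2)$ and $L=L_g$. Except with probability $\sum_ge^{-L_g}$, this gives

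$$\hat\mu_m-\tau>d_i-r(m)\quad\text{for all }m.$$

The call then cannot answer negative, and it stops once $2r(m)\le d_i$. Choose $g\in[d_i,2d_i]$ from the grid. For $m\ge9R^2L_g/d_i^2$,

$$2r(m)\le\frac g3+\frac{2d_i^2}{3g}=d_i+\frac{(g-d_i)(g-2d_i)}{3g}\le d_i.$$

Since $g\ge d_i$ and $9\cdot\frac{12}7<15.5$, the count follows. Summing over $k$ and $g$, the failure probability is at most

$$\zeta(12/7)^2(\log2)^{-12/7}\delta_0^{12/7}\le2.05^2\cdot1.875\cdot0.118\,\delta_0<0.93\delta_0.\qquad∎$$

**Correctness.** Duels occur only if $K\ge12$. By Hoeffding's inequality, some interval misses its score with probability at most $\sum_{t\ge1}2K(\delta/(Kt))^2=\pi^2\delta^2/(3K)<0.28\delta^2$. We have $0.93\delta_0+0.28\delta^2\le\delta$, as one checks separately for $\delta\le1/4$ and $\delta>1/4$. So the conclusions of both lemmas hold with probability at least $1-\delta$, and we work on this event. The loop condition allows fewer than $K$ rounds, and the output is correct. If $\gamma^*=0$, the bounds on calls and duels are infinite and need no proof.

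**Calls.** By Lemma 4, every arm present in round $t$ satisfies

$$\bar\Delta^c_i\le4\gamma_{t-1}\le e^{-t/4}.\tag{5}$$

This includes $t=1$, since $4\gamma_0=1/2$. Every round contains an ordinary arm, so the number of rounds is $T\le4\log(1/\gamma^*)$. Each search step removes from $C$ the median arm and all arms on one side of it, which at least halves $C$. At most $T+11$ arms remain at the end. Hence

$$n_l\le T(\log_2K+1)+T+11=O(\log K\log(1/\gamma^*)).$$

**Duels.** Let $G=\log(4K\log(1/\gamma^*)/\delta)$, so $G\ge1$. By (5) and $\bar\Delta^c_i\le1/2$, an ordinary arm whose last round is $t$ initiates

$$n_t\le\gamma_t^{-2}G+1\le\Big(16\sqrt e+\frac14\Big)\frac G{(\bar\Delta^c_i)^2}\le\frac{80}3\,\frac G{(\bar\Delta^c_i)^2}$$

duels. In each round all arms of $S$ initiate equally many duels, and at least $5/6$ of these arms are ordinary because $|S|\ge12$. Thus $n_{\rm duel}\le\frac65\cdot\frac{80}3H_{c,2}G=32H_{c,2}G$.

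**Pulls.** The calls concern $n_l$ distinct arms. Summing Lemma 5 with $\lceil x\rceil\le x+1$ gives the bound for arbitrary parameters. The logarithm in Lemma 5 is at least $\log(20\log2)>2$. So when $d_i\le R$, raising 15.5 to 16 absorbs the rounding, which gives (3). ∎

### A.2 Proof of Proposition 2

With the new $C$, (4) holds with $3\gamma_t$ in place of $2\gamma_t$, so survivors have $\bar\Delta^c_i\le5\gamma_t$. Since $5\gamma_{t-1}\le e^{-t/4}$, we still have $T\le4\log(1/\gamma^*)$. The duel constant becomes $\frac65(25\sqrt e+\frac14)<50$.

Within a round, the updates force the selected win rates to be pairwise more than $\gamma_t$ apart. In round 1 they lie in $(2\gamma_1,1-2\gamma_1)$, so there are at most 7. In a later round, let $[\ell,u]$ be the initial bracket. The modified (4) for round $t-1$, together with $3\gamma_{t-1}<4\gamma_t$, places them in

$$(\ell+2\gamma_t,\ell+5\gamma_t)\cup(u-5\gamma_t,u-2\gamma_t),$$

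so there are at most 6. Hence $n_l\le7T+(T+11)$. The rest of the proof is unchanged. ∎

### A.3 Proof of Proposition 3

Here $\gamma_t$ refers to the original algorithm. Take $\tau=R=1/2$ and deterministic rewards, equal to 0 for arm 1 and to 1 for every other arm. All labels obtained by pulls are then correct. Put

$$x_1=-2,\qquad x_2=-1,\qquad x_i=0\ \ (i\ge3),\qquad M_{ij}=\tfrac12+\gamma_0(x_i-x_j).$$

Then $p_i=\frac12+\gamma_0(Kx_i+3)/(K-1)$, and choosing $j=2$ in (1) gives $\gamma^*\ge\gamma_0$. The expected win rate of arm $i$ is $\frac12+\gamma_0x_i+O(1/K)$, with a common value for all $i\ge3$. This remains true if an arm can draw itself as opponent and then wins with probability $1/2$.

In round 0, a win rate deviates from its mean by more than $c\gamma_0$ with probability at most $2K^{-2c^2}$. Take $c=0.1$ for arms 1 and 2, and $c=0.8$ for the others. With probability $1-o(1)$,

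$$\hat p_1<\hat p_2<\hat p_i<\hat p_2+2\gamma_0\quad\text{for all }i\ge3.$$

The cut then falls between arms 1 and 2. Both are probed and deleted, and no unprobed arm is deleted.

All remaining arms are positive and have the same expected win rate. As long as only probed arms are deleted, $|S|$ and the sample sizes follow a deterministic sequence. Consider the rounds of this sequence with $|S|\ge K/2$. The probability that some win rate in them deviates from its mean by more than $\gamma_t$ is at most

$$\sum_{t\ge1}2K\big(4K(t+1)^2\big)^{-2}=O(1/K).$$

Outside this event, no two win rates in such a round differ by more than $2\gamma_t$. By induction, only probed arms are deleted until $|S|<K/2$. Therefore $n_l>K/2$.

Each round probes at most $\log_2K+1$ arms, so the algorithm reaches a round $t=\Omega(K/\log K)$. By the end of that round it has used at least $\kappa^{2t}$ duels. ∎
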